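\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\title[The Price of Infrequent Recentering]{The Price of Infrequent Recentering:\\ Sharp Epoch Lengths for Monotone Contractions and Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Variance-reduced Q-learning and its cascade variant (VRCQ) recenter every sample at an anchor that stays fixed for an epoch. We determine how short the epochs can be when the sampled operators are monotone $\gamma$-contractions in the $\ell_\infty$-norm. Up to logarithmic factors, a convergence rate $\phi$ per epoch requires, and is attained with, $(1-\phi)^3\phi^{-2}(1-\gamma)^{-3}$ samples per epoch. The lower bound holds for every adaptive randomized algorithm and any number of epochs, even if exact recentering is free. Consequently, constant accuracy in $M\lesssim(1-\gamma)^{-1}$ epochs costs $\widetilde\Theta((1-\gamma)^{-3}M^{-2})$ samples, and a budget quadratic in the horizon requires about $(1-\gamma)^{-1/2}$ epochs. The same law holds on tabular turn-based stochastic games for averaging schemes, including cascades of any depth. As a by-product, a three-state Markov decision process shows that the geometric convergence guarantee stated for VRCQ fails in the first epoch.
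\end{abstract}
\maketitle

\section{Introduction}

Many reinforcement learning problems ask for the fixed point of an operator $\T=\E\hT$ that is accessible only through samples. In discounted Markov decision processes (MDPs) and zero-sum stochastic games, each sample $\hT$ is monotone and is a $\gamma$-contraction in the $\ell_\infty$-norm. Much of the non-asymptotic theory of Q-learning rests on these two properties~\cite{Wai19a}. Its main concern is the dependence on the horizon $H:=(1-\gamma)^{-1}$.

A standard way to improve this dependence is recentering~\cite{JZ13,SWWY18,Wai19b,SWYY20}. The algorithm fixes an anchor $\Theta_m$ and estimates $\T(\Theta_m)$ accurately. For the rest of the epoch it samples only the differences $\hT(Y)-\hT(\Theta_m)$. Wainwright~\cite{Wai19b} halves the error with epochs of length $\widetilde{\mathcal O}(H^3)$. Boveiri and Mohajerin Esfahani~\cite{BM24} pass the recentered samples through two averaging filters in cascade. For the resulting algorithm, VRCQ, they state a constant rate per epoch with epoch length $\widetilde{\mathcal O}(H^2)$. Their argument uses the Bellman structure only through contractivity and noise bounds, and they propose monotone contractive operators as a direction for generalization.

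This paper asks how short the epochs can be made in that generality, by a deeper cascade or by any other inner loop. The answer is given by the function
\begin{equation}\label{eq:Psi}
\Psi_\gamma(\phi):=\frac{(1-\phi)^3}{\phi^2(1-\gamma)^3}.
\end{equation}

\subsection*{Main Contributions and Connection to Prior Work}

(i) \textbf{A lower bound for every recentered algorithm.} With epochs shorter than $\Psi_\gamma(\phi)/96$, no algorithm converges faster than $\gamma^3\phi$ per epoch (Theorem~\ref{thm:lower}). The algorithm may use unlimited memory and computation, and it receives $\T(\Theta_m)$ exactly. The closest lower bounds concern residual $\epsilon$ for nonexpansive maps with an oracle of bounded variance. Bravo and Contreras~\cite{BC24} prove $\Omega(\epsilon^{-3})$ for linear-span methods. Diakonikolas, Guzm\'an and Mart\'inez-Rubio~\cite{DGM26} prove it for all randomized algorithms in $\ell_\infty$; see~\cite{Lee26} for a matching upper bound. Those bounds do not survive when each sample is nonexpansive and can be evaluated at two points, since $\widetilde{\mathcal O}(\epsilon^{-2})$ evaluations then suffice~\cite{Dia26}. Recentering has exactly this two-point access, except that one point rarely changes. To our knowledge, no earlier lower bound measures the cost of that restriction. We use a hidden chain, in the tradition of~\cite{Nem94,ACD23}. The new ingredient is noise that vanishes at every anchor the algorithm can find and switches on before the algorithm reaches the later links of the chain.

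(ii) \textbf{A matching algorithm and the trade-off between epochs and samples.} A clipped iteration attains rate $\phi$ with epoch length $1+\widetilde{\mathcal O}(\Psi_\gamma(\phi))$ (Theorem~\ref{thm:upper}). Constant accuracy in $M\lesssim H$ epochs therefore costs $\widetilde\Theta(H^3/M^2)$ samples (Corollary~\ref{cor:trade}). The clipping is adapted from Jin, Karmarkar, Sidford and Wang~\cite{JKSW24}. They halve the error in MDPs with $\widetilde{\mathcal O}(H^2)$ samples by recursive variance reduction~\cite{NLST17}, which moves the anchor at every step. For monotone contractions, we show that $\widetilde\Theta(\sqrt H)$ anchors are necessary and sufficient for this budget.

(iii) \textbf{The same law on tabular games.} For schemes that average their recentered samples, the lower bound already holds on a turn-based stochastic game with $2M+2$ states under the usual generative model (Theorem~\ref{thm:game}). The mechanism is maximization bias~\cite{TS93}, which also drives the lower bound for ordinary Q-learning in~\cite{LCCWC24}. Here a second player renews the bias after every recentering. On such a game, VRCQ needs $\widetilde\Omega(\sqrt H)$ epochs of length $\widetilde{\mathcal O}(H^2)$ to halve its error. For one epoch the second player is unnecessary, which yields a counterexample to~\cite[Theorem~1(a)]{BM24}.

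\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|}
\hline
Algorithm & Problem class & Epoch length for rate $\phi$\\\hline
Variance-reduced Q-learning~\cite{Wai19b} & MDPs & $\mathcal O(H^3)$ at $\phi=1/2$\\\hline
VRCQ, as stated in~\cite{BM24} & MDPs & $\mathcal O(H^2/\phi^2)$; see Example 2\\\hline
VRCQ (this paper) & turn-based games & $\Omega(H^4(1-\phi)^4/\phi^4)$\\\hline
Best averaging scheme (this paper) & turn-based games & $\Theta(H^3(1-\phi)^3/\phi^2)$\\\hline
Best recentered algorithm (this paper) & monotone contractions & $\Theta(H^3(1-\phi)^3/\phi^2)$\\\hline
\end{tabular}
\medskip
\caption{Epoch lengths up to logarithmic factors, when $H(1-\phi)$ exceeds a universal constant.}
\end{table}

Section~\ref{sec:setting} defines the access model, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} applies them to VRCQ, and Section~\ref{sec:conclusion} discusses their scope. Proofs are in Section~\ref{sec:proofs} and the appendix.

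\textbf{Notations.} Inequalities between vectors are entrywise. We write $\one$ for the all-ones vector, $e_k$ for the $k$th basis vector, $[K]=\{1,\dots,K\}$, and $t_+=\max\{t,0\}$. The constants $c,C>0$ are universal. A tilde hides logarithmic factors.

\section{Setting and Problem Description}\label{sec:setting}

An instance is the law of a random map $\hT:\mathbb R^D\to\mathbb R^D$ whose realizations satisfy
\begin{equation}\label{eq:class}
\Theta\le\Theta'\ \Longrightarrow\ \hT(\Theta)\le\hT(\Theta'),\qquad
\hT(\Theta+t\one)=\hT(\Theta)+\gamma t\one\quad(t\in\mathbb R).
\end{equation}
Taking $t=\nrm{\Theta-\Theta'}$ shows that each realization is a $\gamma$-contraction. Let $\Theta^\star$ be the fixed point of $\T=\E\hT$. The class $\C(\gamma,D)$ consists of the instances with $\nrm{\Theta^\star}\le1$ and $\nrm{\hT(\Theta^\star)-\Theta^\star}\le1$ almost surely.

\textbf{Recentered algorithms.} Such an algorithm runs for $M$ epochs, of lengths $N_e(0),\dots,N_e(M-1)$. Epoch $m$ has two stages.
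\begin{enumerate}
\item The algorithm chooses an \emph{anchor} $\Theta_m$. Free of charge, it receives $\T(\Theta_m)$ and arbitrarily many independent copies of $(\hT(\Theta_0),\dots,\hT(\Theta_m))$.
\item It makes $N_e(m)$ \emph{queries}. For each one it chooses $Y\in\mathbb R^D$, a fresh sample $\hT$ is drawn, and it observes $\hT(Y)$ together with $\hT(\Theta_0),\dots,\hT(\Theta_m)$.
\end{enumerate}
Finally it outputs $\Theta_M$. Every choice is an arbitrary measurable function of the past observations and a random seed. We write $N=\sum_mN_e(m)$ for the total number of queries.

\textbf{Averaging schemes.} These are the recentered algorithms of the following form. Set $\Theta_0=0$. In epoch $m$, let $G_m$ be either $\T(\Theta_m)$ or an average of fresh samples of $\hT(\Theta_m)$. The queries are $Y_1=\Theta_m,Y_2,\dots,Y_{N_e(m)}$, and the recentered samples are
\[
U_k:=G_m+\hT_k(Y_k)-\hT_k(\Theta_m).
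\]
We require, for $2\le n\le N_e(m)+1$, that
\begin{equation}\label{eq:avg}
Y_n\text{ lies entrywise between }\Theta_m\text{ and }\sum_{k=1}^{n-1}w_{n,k}U_k,
\end{equation}
and set $\Theta_{m+1}=Y_{N_e(m)+1}$. Each $w_{n,\cdot}$ is a probability vector that is fixed in advance and may depend on $m$. The position of $Y_n$ within the range~\eqref{eq:avg} may depend on the data. The \emph{lag} of step $n$ is $\ell_n:=\sum_kw_{n,k}(n-k)$. This class covers arbitrary deterministic step sizes in $[0,1]$, mini-batches, iterate averaging, cascades of any depth, and clipping toward the anchor.

\textbf{Turn-based games.} Each state $y$ belongs to a maximizer or to a minimizer. Accordingly, $V_\Theta(y)$ denotes the maximum or the minimum of $\Theta(y,u)$ over the actions $u$. The generative model provides
\[
\hT(\Theta)(y,u)=r(y,u)+\gamma V_\Theta(y'),\qquad y'\sim\mathbb P_u(\cdot\mid y),
\]
with successors drawn independently for all $D$ state-action pairs. This operator satisfies~\eqref{eq:class}. An MDP is a game without a minimizer.

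\section{Main Results}\label{sec:main}

Throughout, $\phi_0,\dots,\phi_{M-1}\in(0,1)$ are target rates and $R_m:=\prod_{j<m}\phi_j$, so that $R_0=1$.

\subsection{A Lower Bound for All Recentered Algorithms}

\begin{theorem}[Limit on the rate over epochs]\label{thm:lower}
Let $\gamma\in(0,1)$. Suppose that $N_e(m)\le\Psi_\gamma(\phi_m)/96$ for every $m$, and that
\[
D\ge\big(4(N+M+1)\big)^4\big(1+3M+H\log(1/R_M)\big).
\]
For every recentered algorithm with these epoch lengths, there is an instance in $\C(\gamma,D)$ on which, with probability at least $2/3$,
\[
\nrm{\Theta_M-\Theta^\star}\ge\frac12\prod_{m=0}^{M-1}\gamma^3\phi_m .
\]
\end{theorem}

A single instance slows down all $M$ epochs, although the algorithm carries everything it has learned from one epoch to the next. Some power of $\gamma$ per epoch is unavoidable, because the update $\Theta_{m+1}=\T(\Theta_m)$ needs no queries.

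\begin{remark}[Origin of the formula]
Measure distances in units of the error at the anchor. After $i$ steps of fixed-point iteration on the hard instance, the iterate has moved by $1-\gamma^i$, and the recentered noise has about this size. The next step has size $(1-\gamma)\gamma^i$. Resolving it takes about $\rho_\gamma(i)^2$ samples, where
\begin{equation}\label{eq:rho}
\rho_\gamma(i):=\frac{\gamma^{-i}-1}{1-\gamma}.
\end{equation}
Summing until $\gamma^i=\phi$ gives $\Psi_\gamma(\phi)$ within a factor of three (Lemma~\ref{lem:sum}). The content of Theorem~\ref{thm:lower} is that no algorithm can skip these steps or share samples among them.
\end{remark}

\subsection{A Matching Algorithm}

Algorithm~\ref{alg} confines its iterates to a growing box around the anchor and increases the batch size as the box grows. Given $\delta\in(0,1)$, its parameters are
\[
\beta=\frac{1+\gamma}2,\qquad I_m=\Big\lceil\frac{\log\phi_m}{\log\beta}\Big\rceil,\qquad
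\iota=\log\frac{4D\sum_mI_m}{\delta},\qquad b_i=1+\big\lfloor8\iota\rho_\beta(i)^2\big\rfloor .
\]

\begin{algorithm}[h]
\caption{Clipped recentered iteration}\label{alg}
\begin{algorithmic}
\State $\Theta_0=0$
\For{$m=0,\dots,M-1$}
\State obtain an estimate $G_m$ of $\T(\Theta_m)$ and set $X_0=\Theta_m$
\For{$i=0,\dots,I_m-1$}
\State $W_i=G_m+\frac1{b_i}\sum_{k=1}^{b_i}\big(\hT_k(X_i)-\hT_k(\Theta_m)\big)$, with fresh samples
\State $X_{i+1}=$ entrywise projection of $W_i$ onto $\{X:\nrm{X-\Theta_m}\le R_m(1-\beta^{i+1})\}$
\EndFor
\State $\Theta_{m+1}=X_{I_m}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Attainable rate over epochs]\label{thm:upper}
Let $G_m$ be either $\T(\Theta_m)$ or an average of at least $128\iota H^2/R_{m+1}^2$ fresh samples of $\hT(\Theta_m)$. Then Algorithm~\ref{alg} is an averaging scheme with
\[
N_e(m)\le1+72\,\iota\,\Psi_\gamma(\phi_m).
\]
On every instance in $\C(\gamma,D)$, it satisfies $\nrm{\Theta_M-\Theta^\star}\le\prod_m\phi_m$ with probability at least $1-\delta$.
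\end{theorem}

If $\gamma\ge1/2$ and $\phi\le\gamma^6$, then $\Psi_\gamma(\phi/\gamma^3)$ and $\Psi_\gamma(\phi)$ agree within a universal factor. The two theorems then match up to the logarithm $\iota$.

\begin{corollary}[Epochs versus samples]\label{cor:trade}
Let $1\le M\le H/24$ and $D\ge CH^{13}$. Let $N^\star(M)$ be the least number of queries with which a recentered algorithm with $M$ epochs attains error at most $1/8$, with probability at least $1/2$, on every instance in $\C(\gamma,D)$. Then
\[
c\,\frac{H^3}{M^2}\le N^\star(M)\le C\,\frac{H^3\log(DH)}{M^2}.
\]
The lower bound also holds when the algorithm decides adaptively when to end each epoch. The upper bound is attained without exact evaluations of $\T$, using $\mathcal O(H^2\log(DH))$ recentering samples in total.
\end{corollary}

\begin{remark}[Fixed anchors versus recursive variance reduction]
Suppose that recentering samples are counted as well. By Corollary~\ref{cor:trade}, a total budget of $\widetilde{\mathcal O}(H^2)$ requires, and is met with, $\widetilde\Theta(\sqrt H)$ anchors. The algorithm that meets it updates $G_m$ recursively. If each recentering is instead charged a fresh batch of order $H^2$, as in~\cite{Wai19b,BM24}, the optimal total is
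\[
\widetilde\Theta\Big(\min_M\big\{MH^2+H^3/M^2\big\}\Big)=\widetilde\Theta\big(H^{7/3}\big).
\]
The optimal epoch length is then of order $H^2$, as proposed in~\cite{BM24}, but about $H^{1/3}$ epochs are needed rather than a constant number.
\end{remark}

\subsection{Averaging Schemes on Turn-Based Games}

The operators behind Theorem~\ref{thm:lower} hide their structure from the algorithm. Against averaging schemes nothing needs to be hidden, and an explicit game suffices.

\begin{theorem}[Lower bound on tabular games]\label{thm:game}
Let $0<\phi_m\le1-8(1-\gamma)$ for all $m$, and let $A$ be a positive integer. There is a turn-based game in $\C(\gamma,MA+4M+1)$, with $2M+2$ states and deterministic rewards in $[-1,1]$, that has the following property. Consider any averaging scheme with $N\ge1$ and $24\log(3N)\le A$ such that each epoch $m$ satisfies at least one of the conditions
\begin{enumerate}
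\item[(a)] \textbf{Short epoch:} $N_e(m)\le2^{-13}\Psi_\gamma(\phi_m)$;
\item[(b)] \textbf{Short lags:} $\ell_n\le2^{-10}H^2(1-\phi_m)^2/\phi_m^2$ for all $2\le n\le N_e(m)$.
\end{enumerate}
Then $\nrm{\Theta_M-\Theta^\star}\ge\prod_m\phi_m$ with probability at least $2/3$. For $M=1$, the same conclusion holds on a three-state MDP with $A$ actions and $\nrm{\Theta^\star}=1$.
\end{theorem}

Since Algorithm~\ref{alg} is an averaging scheme, the threshold in (a) is sharp up to a logarithmic factor.

\section{Examples}\label{sec:examples}

\textbf{Example 1} (VRCQ on games)\textbf{.} VRCQ applies two successive exponential averages with step size $\lambda=N_e(m)^{-1/2}$ and returns the mean of its queries. Its $n$th query puts weight $\lambda^2t(1-\lambda)^{t-1}$ on $U_{n-t}$ for $1\le t<n$, and the remaining weight on the anchor. It is therefore an averaging scheme. Over all $t\ge1$, these weights form a distribution with mean $2/\lambda-1$. Conditioning on $t<n$ cannot increase the mean, so $\ell_n\le2\sqrt{N_e(m)}$. Condition (b) thus holds whenever
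\begin{equation}\label{eq:vrcq}
N_e(m)\le2^{-22}H^4(1-\phi_m)^4/\phi_m^4 .
\end{equation}
In particular, we may take $\phi_m=1-46N_e(m)^{1/4}/H$ when this is positive. Let $H$ be large, $A=\lceil H\rceil$ and $M\le H$. With epoch lengths $\mathcal O(H^2\log D)$, the error is then still at least $1/2$, with probability at least $2/3$, after $M=\Omega(\sqrt H/\log^{1/4}H)$ epochs.

\textbf{Example 2} (The first epoch on an MDP)\textbf{.} Take $M=1$, target rate $1/4$ and noiseless rewards in~\cite[Theorem~1(a)]{BM24}. That statement asserts $\E\nrm{\Theta_1-\Theta^\star}\le\nrm{\Theta^\star}/4$ for $N_e(0)=\lceil52^2H^2\log(2D)\rceil$ and a large enough recentering batch. Apply Theorem~\ref{thm:game} to the three-state MDP with $\phi_0=1/2$ and $A=\lceil H\rceil$. For large $H$, condition~\eqref{eq:vrcq} holds. Hence $\E\nrm{\Theta_1-\Theta^\star}\ge1/3$, while $\nrm{\Theta^\star}=1$. The statement therefore fails as written.

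The discrepancy comes from the proof of~\cite[Lemma~2]{BM24}, which assigns variance of order $\lambda^2$ to the twice-filtered noise. For independent inputs of unit variance, that variance converges to
\[
\lambda^4\sum_{t\ge1}t^2(1-\lambda)^{2t-2}=\frac{\lambda\,(1+(1-\lambda)^2)}{(2-\lambda)^3}\sim\frac\lambda4\qquad(\lambda\to0).
\]
A single filter gives $\lambda/(2-\lambda)$, so the second filter gains only a constant factor.

\section{Conclusion and Future Directions}\label{sec:conclusion}

For monotone contractions, the epoch length needed for rate $\phi$ is $\widetilde\Theta(\Psi_\gamma(\phi))$, whatever the inner loop. At a constant rate, the cubic epoch length of~\cite{Wai19b} cannot be improved in this class. The results have two limits.

(i) \textbf{Convex operators.} Our multi-epoch instances use both maxima and minima, whereas the Bellman operator of an MDP is convex. We do not refute the final sample complexity bounds stated in~\cite{BM24} for MDPs or for policy evaluation, although their proofs use the lemma discussed in Example~2. Theorem~\ref{thm:lower} does show that any proof of a constant rate with epochs of length $\widetilde{\mathcal O}(H^2)$ must use more than~\eqref{eq:class} and bounded noise.

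(ii) \textbf{Dimension and signed weights.} Theorem~\ref{thm:lower} needs a polynomially large dimension, whose exponent we have not optimized. Theorem~\ref{thm:game} needs a much smaller dimension but does not cover negative weights, such as those of momentum methods.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminaries}

We use three elementary lemmas, proved in the appendix. The first relates~\eqref{eq:Psi} to~\eqref{eq:rho}. Note that $\Psi_\gamma$ is decreasing on $(0,1]$.

\begin{lemma}\label{lem:sum}
For $\gamma\in(0,1)$ and every integer $I\ge0$,
\[
\tfrac13\Psi_\gamma(\gamma^I)\le\sum_{i=1}^I\rho_\gamma(i)^2\le\Psi_\gamma(\gamma^I).
\]
\end{lemma}

The second bounds the chance of locating a weak signal whose amplitude is chosen adaptively.

\begin{lemma}\label{lem:guess}
Let $k$ be uniform on $[K]$, and let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\mathbb R^K$, independent of $k$. Let $O_t=\alpha_te_k+Z_t$, where $\alpha_t\in[0,a]$ is a function of $O_1,\dots,O_{t-1}$. Every estimator $\hat k(O_1,\dots,O_n)$ satisfies $\mathbb P(\hat k=k)\le(e^{na^2}/K)^{1/2}$.
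\end{lemma}

The third shows that an average with short lag must fluctuate.

\begin{lemma}\label{lem:anti}
Let $(w_t)_{t\ge1}$ be a finitely supported probability vector with mean $\ell=\sum_ttw_t$, and let $\varepsilon_t$ be independent uniform signs. Then $\mathbb P\big(\sum_tw_t\varepsilon_t\ge1/(4\sqrt\ell)\big)\ge1/24$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Construction.} Put
\[
J_m=\Big\lceil\frac{\log\phi_m}{\log\gamma}\Big\rceil,\quad s_0=0,\quad s_{m+1}=s_m+J_m+2,\quad L=s_M,\quad K=\big(4(N+M+1)\big)^4 .
\]
Then $\gamma\phi_m<\gamma^{J_m}\le\phi_m$. We use the coordinates $(l,p)\in\{0,\dots,L\}\times[K]$ and call $\{l\}\times[K]$ \emph{block} $l$. By assumption, $K(L+1)\le D$. On any remaining coordinates the operator multiplies by $\gamma$, and we ignore them.

Block $l$ has a hidden \emph{key} $k_l\in[K]$ and a noise width
\[
\sigma_l=\begin{cases}0,&l\in\{s_0,\dots,s_M\},\\ \gamma^{s_m+1}-\gamma^l,&s_m<l<s_{m+1}.\end{cases}
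\]
Let $\mu(\Theta)$ be the maximum, over all blocks, of the second largest entry of the block, counted with multiplicity. Define
\[
d(\Theta)=\max\Big\{0,\ \max_{0\le l\le L}\big[\gamma^l-(\Theta(l,k_l)-\mu(\Theta))_+\big]\Big\}.
\]
A sample is specified by independent standard Gaussians $Z_{l,p}$. Set $z=2\sqrt{\log K}$, and let $\xi_{l,p}$ be the projection of $\frac12+Z_{l,p}/(2z)$ onto $[0,1]$. By symmetry, $\E\xi_{l,p}=\frac12$. With $\mu=\mu(\Theta)$ and $d=d(\Theta)$, define
\begin{equation}\label{eq:hard}
\hT(\Theta)(l,p)=\gamma\mu+\one_{\{p=k_l\}}(\gamma^l-\gamma d)_+
+\xi_{l,p}\min\big\{\sigma_l,(\gamma^l+\sigma_l-\gamma d)_+\big\}-\frac{\sigma_l}2 .
\end{equation}

\textbf{The instance belongs to $\C(\gamma,D)$.} Both $\mu$ and
\[
\tau:=\mu-d=\min\Big\{\mu,\ \min_l\big[\max\{\Theta(l,k_l),\mu\}-\gamma^l\big]\Big\}
\]
are nondecreasing in $\Theta$, and both increase by $t$ when $t\one$ is added to $\Theta$. The right-hand side of~\eqref{eq:hard} has the form $\gamma\mu+F(\gamma\mu-\gamma\tau)$. The function $F$ is continuous and piecewise linear. Its slope is $-\one_{\{p=k_l\}}$ below $\gamma^l$, is $-\xi_{l,p}$ on $(\gamma^l,\gamma^l+\sigma_l)$, and is zero beyond. All slopes lie in $[-1,0]$, so the expression is nondecreasing in both $\mu$ and $\tau$. This proves~\eqref{eq:class}.

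At the point $\Theta^\star(l,p):=\gamma^l\one_{\{p=k_l\}}$ we have $\mu=d=0$, and hence
\[
\hT(\Theta^\star)(l,p)=\Theta^\star(l,p)+\sigma_l\big(\xi_{l,p}-\tfrac12\big).
\]
Thus $\Theta^\star$ is the fixed point of $\T$, its norm is $1$, and the noise at $\Theta^\star$ is at most $1/2$.

\textbf{Truncated operators.} Say that $\Theta$ \emph{hits} block $l$ if $k_l$ is the unique maximizer of $\Theta(l,\cdot)$, and that it \emph{misses} the block otherwise. If $\Theta$ misses block $l$, then $\Theta(l,k_l)\le\mu(\Theta)$. The $l$th term in $d(\Theta)$ then equals $\gamma^l$ and dominates all later terms. Therefore
\begin{equation}\label{eq:trunc}
d(\Theta)=d_l(\Theta):=\max\Big\{\gamma^l,\ \max_{j<l}\big[\gamma^j-(\Theta(j,k_j)-\mu(\Theta))_+\big]\Big\}.
\end{equation}
For arbitrary $\Theta$, let $\hT^{[l]}(\Theta)$ be~\eqref{eq:hard} with $d_l$ in place of $d$. Since $\gamma d_l\ge\gamma^{l+1}$, these operators have the following properties.
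\begin{enumerate}
\item[(P1)] Block $j\ne l$ of $\hT^{[l]}(\Theta)$ depends only on $\Theta$, the keys $k_0,\dots,k_{l-1}$, and $\xi_{j,\cdot}$.
\item[(P2)] Block $l$ of $\hT^{[l]}(\Theta)$ equals $\alpha e_{k_l}+\kappa\,\xi_{l,\cdot}-\frac{\sigma_l}2\one$. Here $\alpha\in[0,(1-\gamma)\gamma^l]$ and $\kappa\in[0,\sigma_l]$ depend only on $\Theta$ and $k_0,\dots,k_{l-1}$. Moreover, $\kappa=\sigma_l$ whenever $\alpha>0$.
\item[(P3)] If $s_m<l<s_{m+1}$ and $m'\le m$, then $\hT^{[s_{m'}]}(\Theta)$ depends on neither $k_l$ nor $\xi_{l,\cdot}$.
\end{enumerate}
For (P3), note that $\gamma^l+\sigma_l=\gamma^{s_m+1}\le\gamma d_{s_{m'}}$, so the coefficient of $\xi_{l,\cdot}$ vanishes.

\textbf{An idealized run.} We assign a deterministic \emph{level} to every point the algorithm chooses. The point $\Theta_m$ has level $s_m$, for $0\le m\le M$. The queries of epoch $m$ are split into consecutive groups $i=1,2,\dots$ of sizes $\lceil\rho_\gamma(i)^2/32\rceil$, the last possibly incomplete. Group $i$ has level $s_m+1+i$. By Lemma~\ref{lem:sum},
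\[
\sum_{i=1}^{J_m}\frac{\rho_\gamma(i)^2}{32}\ge\frac{\Psi_\gamma(\gamma^{J_m})}{96}\ge\frac{\Psi_\gamma(\phi_m)}{96}\ge N_e(m).
\]
So at most $J_m$ groups are used, and their levels are below $s_{m+1}$. In particular, levels never decrease over time.

Draw the keys independently and uniformly. The \emph{idealized run} uses the same keys, Gaussians and seed as the true run, with two changes.
\begin{itemize}
\item Every evaluation at a point of level $l$ uses $\hT^{[l]}$, or its mean in the case of an exact evaluation. An anchor keeps its level in all later evaluations.
\item In the sample drawn for a query of level $l$, the vector $\xi_{l,\cdot}$ is replaced by its unprojected version $\frac12\one+Z_{l,\cdot}/(2z)$.
\end{itemize}
Let $\mathcal E$ be the event that, in the idealized run, every point misses the block indexed by its level and none of the $NK$ replaced variables changes value. By~\eqref{eq:trunc} and induction over time, the two runs coincide on $\mathcal E$.

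\textbf{Probability of $\mathcal E$.} We work in the idealized run. By (P1) and (P2), everything observed before $\Theta_m$ is chosen is independent of $k_{s_m}$. Hence $\Theta_m$ hits block $s_m$ with probability at most $1/K$.

Now consider a query of level $l=s_m+1+i$, where $i\ge1$. Condition on the seed, on all keys except $k_l$, and on all Gaussians except the vectors $Z_{l,\cdot}$ of the samples drawn for queries of level $l$. The observations made before level $l$ begins are then fixed. By (P1) and (P3), the only part of the response to a level-$l$ query $Y$ that is not determined by the past is block $l$ of $\hT^{[l]}(Y)$. By (P2), whether $\alpha=0$ or $\alpha>0$, this block equals
\[
\frac{\kappa}{2z}\,O+\frac{\kappa-\sigma_l}2\,\one,\qquad\text{where}\quad O:=\frac{2z\alpha}{\sigma_l}\,e_{k_l}+Z_{l,\cdot}\,.
\]
Thus each level-$l$ query, together with its coefficients $\alpha$ and $\kappa$, is a function of the vectors $O$ of the preceding level-$l$ queries. There are $n\le\rho_\gamma(i)^2/32$ such vectors. Since $\sigma_l=\rho_\gamma(i)(1-\gamma)\gamma^l$, their amplitudes are at most $a=2z/\rho_\gamma(i)$. Hence $na^2\le z^2/8=\frac12\log K$. By Lemma~\ref{lem:guess}, the query hits block $l$ with probability at most $K^{-1/4}$.

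Finally, $\mathbb P(|Z_{l,p}|>z)\le2e^{-z^2/2}=2K^{-2}$. The union bound gives
\[
\mathbb P(\mathcal E^c)\le(N+M+1)K^{-1/4}+\frac{2N}K\le\frac13 .
\]

\textbf{Conclusion.} On $\mathcal E$, the true output misses block $L$. So $\Theta_M(L,p)\ge\Theta_M(L,k_L)$ for some $p\ne k_L$, whereas $\Theta^\star(L,k_L)-\Theta^\star(L,p)=\gamma^L$. It follows that
\[
\nrm{\Theta_M-\Theta^\star}\ge\frac{\gamma^L}2=\frac12\prod_m\gamma^{J_m+2}\ge\frac12\prod_m\gamma^3\phi_m .
\]
This has probability at least $2/3$ on average over the keys, and hence for some fixed keys. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The point $X_{i+1}$ lies entrywise between $\Theta_m$ and $W_i$, and $W_i$ is an average of recentered samples. So the algorithm is an averaging scheme. We have $\beta^{I_m}\le\phi_m<\beta^{I_m-1}$ and $\Psi_\beta=8\Psi_\gamma$. Also $\iota\ge1$, and $\rho_\beta(i)\ge1$ for $i\ge1$. Lemma~\ref{lem:sum} therefore gives
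\[
N_e(m)=\sum_{i=0}^{I_m-1}b_i\le1+9\iota\,\Psi_\beta(\beta^{I_m-1})\le1+72\iota\,\Psi_\gamma(\phi_m).
\]

Put $\eta=1-\beta=\beta-\gamma$. Consider the conditions
\begin{align}
\nrm{G_m-\T(\Theta_m)}&\le\eta R_{m+1}/2,\label{eq:G}\\
\nrm{W_i-G_m-\T(X_i)+\T(\Theta_m)}&\le\eta R_m\beta^i/2\qquad(0\le i<I_m).\label{eq:W}
\end{align}
Suppose that they hold and that $\nrm{\Theta_m-\Theta^\star}\le R_m$. We claim that $\nrm{X_i-\Theta^\star}\le R_m\beta^i$ for all $i\le I_m$. This is true for $i=0$. If it is true for some $i<I_m$, then $R_{m+1}\le R_m\beta^i$ yields
\[
\nrm{W_i-\Theta^\star}\le(\gamma+\eta)R_m\beta^i=R_m\beta^{i+1}.
\]
In each coordinate, the interval of radius $R_m(1-\beta^{i+1})$ around $\Theta_m$ meets the interval of radius $R_m\beta^{i+1}$ around $\Theta^\star$, because the radii sum to $R_m$. Projecting a point of the second interval onto the first keeps it in the second. This proves the claim, and so $\nrm{\Theta_{m+1}-\Theta^\star}\le R_{m+1}$.

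It remains to bound the failure probability. The left-hand side of~\eqref{eq:W} vanishes for $i=0$. For $i\ge1$, the entries of $\hT_k(X_i)-\hT_k(\Theta_m)$ are bounded by $R_m(1-\beta^i)$. By Hoeffding's inequality, conditionally on the past, \eqref{eq:W} fails with probability at most
\[
2D\exp\big(-b_i/(8\rho_\beta(i)^2)\big)\le2De^{-\iota}.
\]
If $\nrm{\Theta_m-\Theta^\star}\le1$, the entries of $\hT(\Theta_m)-\Theta^\star$ lie in $[-2,2]$. With the stated batch size, \eqref{eq:G} then also fails with conditional probability at most $2De^{-\iota}$. The probability that any failure occurs is thus at most $2De^{-\iota}(M+\sum_mI_m)\le\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:trade}}

\textbf{Lower bound.} Consider a successful algorithm with $M$ epochs of adaptive lengths and at most $N$ queries. We may assume $1\le N\le H^3$. Put $n=\lceil N/M\rceil$. Whenever an epoch is about to exceed $n$ queries, start a new epoch with the same anchor. This creates at most $M$ extra epochs. After padding with ignored queries and epochs, the algorithm has $2M$ epochs of length $n$.

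Take $\phi_m=\phi=1-1/(4M)$. Then $\phi^{2M}\ge1/2$ and $\gamma^{6M}\ge3/4$, so the error bound of Theorem~\ref{thm:lower} exceeds $1/8$. The dimension it requires is $\mathcal O(H^{13})$. Hence
\[
n>\frac{\Psi_\gamma(\phi)}{96}\ge\frac{H^3}{6144M^3}\ge2,
\]
and so $N\ge M(n-1)\ge H^3/(12288M^2)$.

\textbf{Upper bound.} Run Algorithm~\ref{alg} with $\phi_m=8^{-1/M}$ and $\delta=1/4$. Then $\sum_mI_m=\mathcal O(H)$, and Theorem~\ref{thm:upper} gives $N=\mathcal O(\iota H^3/M^2)$ with $\iota=\mathcal O(\log(DH))$.

Compute $G_0$ from $\mathcal O(\iota H^2)$ samples, so that its error is at most $1/(64H)$ with probability at least $7/8$. Obtain $G_{m+1}$ by adding to $G_m$ the average of $b$ fresh copies of $\hT(\Theta_{m+1})-\hT(\Theta_m)$. The projection step ensures that
\[
\nrm{\Theta_{m+1}-\Theta_m}\le1-\beta\phi_m\le3/M .
\]
So each entry of $G_m-\T(\Theta_m)-G_0+\T(\Theta_0)$ is a sum of at most $Mb$ martingale differences, each with range at most $6/(Mb)$. By the Azuma--Hoeffding inequality, it exceeds $t$ in absolute value with probability at most $2e^{-t^2Mb/18}$. Take $t=1/(64H)$ and $b=\lceil C\iota H^2/M\rceil$. Then~\eqref{eq:G} holds for all $m$ with probability at least $3/4$, and the rest of the proof of Theorem~\ref{thm:upper} applies. The recentering uses $\mathcal O(\iota H^2)$ samples in total. \qed

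\subsection{Proof of Theorem~\ref{thm:game}}

\textbf{Construction.} Put $v_m=2R_{m+1}/(1+\phi_m)$, so that $R_{m+1}<v_m<R_m$. The game has a maximizer state $x$ and an absorbing state $o$ with reward zero. For each $0\le m<M$ it also has two minimizer states $g_m^+$ and $g_m^-$, with \emph{caps} $c(g_m^+)=R_m$ and $c(g_m^-)=v_m$. The actions are as follows.
\begin{itemize}
\item At $x$, action $(m,a)$, where $a\in[A]$, has reward $\gamma(R_m+v_m)/2-1$. It leads to $g_m^+$ or $g_m^-$ with equal probability.
\item At a minimizer state $g$, the action \emph{stop} has reward $0$ and leads to $o$. The action \emph{return} has reward $\gamma-c(g)$ and leads to $x$.
\end{itemize}
Substitution shows that $\Theta^\star(x,\cdot)=-1$ and $\Theta^\star(g,\text{return})=-c(g)$, and that all other entries of $\Theta^\star$ are zero. The game therefore lies in $\C(\gamma,MA+4M+1)$.

In any averaging scheme, the entries at $o$ and at the stop actions remain zero. Write the errors in the other entries as
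\[
q_{m,a}(\Theta)=1+\Theta(x,(m,a)),\qquad q(\Theta)=\max_{m,a}q_{m,a}(\Theta),\qquad \Delta_g(\Theta)=c(g)+\Theta(g,\text{return}).
\]
Then $V_\Theta(g)=\min\{\Delta_g(\Theta),c(g)\}-c(g)$ at every iterate.

\textbf{A favorable event.} For the $k$th query of epoch $m$, let $\varepsilon_{k,a}=+1$ if the sampled successor of $(x,(m,a))$ is $g_m^-$, and $\varepsilon_{k,a}=-1$ otherwise. These signs are independent and uniform. By Lemma~\ref{lem:anti}, with probability at least $1-Ne^{-A/24}\ge2/3$, every epoch satisfies
\begin{equation}\label{eq:good}
\max_{a\in[A]}\sum_kw_{n,k}\,\varepsilon_{k,a}\ge\frac1{4\sqrt{\ell_n}}\qquad(2\le n\le N_e(m)).
\end{equation}
The rest of the proof is deterministic on this event.

\textbf{Invariant.} We show by induction on $m$ that
\begin{equation}\label{eq:inv}
\Delta_{g_j^\pm}(\Theta_m)\ge c(g_j^\pm)\quad\text{and}\quad q_{j,a}(\Theta_m)\ge\gamma v_j\qquad\text{for all }j\ge m,\ a\in[A].
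\end{equation}
This holds for $\Theta_0=0$. Assume it holds at the start of epoch $m$. Then $V_{\Theta_m}(g_j^\pm)=0$ for all $j\ge m$. So $\hT(\Theta_m)$ is nonrandom at the entries $(x,(j,a))$ with $j\ge m$, as well as at the return entries. At all these entries $G_m$ cancels $\hT_k(\Theta_m)$, and $U_k=\hT_k(Y_k)$. Writing $g'$ for the sampled successor of $(x,(j,a))$, we obtain
\begin{equation}\label{eq:targets}
\Delta_g(U_k)=\gamma q(Y_k),\qquad
q_{j,a}(U_k)=\gamma\Big[\min\{\Delta_{g'}(Y_k),c(g')\}+\frac{R_j+v_j}2-c(g')\Big].
\end{equation}

\textbf{Progress within the epoch.} Abbreviate $v=v_m$, $\phi=\phi_m$ and $N_e=N_e(m)$. Set
\[
h=\frac{R_m-v}2=\frac{v(1-\phi)}{4\phi},\qquad \theta=\frac{2v}H,\qquad
\ell^\star=\Big(\frac h{4\theta}\Big)^2=2^{-10}\,\frac{H^2(1-\phi)^2}{\phi^2}.
\]
Let $\zeta=0$ if (b) holds, and $\zeta=\theta/\ell^\star$ otherwise. In both cases,
\begin{equation}\label{eq:lag}
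\zeta\ell_n+\frac h{4\sqrt{\ell_n}}\ge\theta\qquad(2\le n\le N_e).
\end{equation}
Indeed, the second term suffices if $\ell_n\le\ell^\star$, and the first suffices otherwise.

Define $f(n)=\gamma^2v-\zeta(n-1)$. The assumption on $\phi$ gives $\theta\le v(1-\phi)/4$. If $\zeta\ne0$, then (a) holds and gives $\zeta N_e\le v(1-\phi)/4$. Since $\gamma^2v\ge v-\theta$, we have
\begin{equation}\label{eq:f}
R_{m+1}=\frac{v(1+\phi)}2\le f(n)\le\gamma^2v\qquad(1\le n\le N_e+1).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Delta_{g_m^\pm}(Y_n)\ge f(n)\quad(n\le N_e+1),\qquad \gamma q(Y_n)\ge f(n)\quad(n\le N_e).
\end{equation}
For $n=1$ this follows from~\eqref{eq:inv}. Let $n\ge2$, and assume the claim for all $k<n$. Note that $\sum_kw_{n,k}f(k)=f(n)+\zeta\ell_n$. By~\eqref{eq:avg}, \eqref{eq:inv} and~\eqref{eq:targets},
\[
\Delta_{g_m^\pm}(Y_n)\ge\min\{v,\ f(n)+\zeta\ell_n\}\ge f(n).
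\]
Since $f(k)\le v\le c(g_m^\pm)$, equation~\eqref{eq:targets} also gives $q_{m,a}(U_k)\ge\gamma[f(k)+h\varepsilon_{k,a}]$. If $n\le N_e$, choose $a$ attaining the maximum in~\eqref{eq:good}. Then~\eqref{eq:avg}, \eqref{eq:inv} and~\eqref{eq:lag} yield
\[
\gamma q(Y_n)\ge\gamma q_{m,a}(Y_n)\ge\min\big\{\gamma^2v,\ \gamma^2(f(n)+\theta)\big\}\ge f(n).
\]
The last step uses $(1-\gamma^2)f(n)\le(1-\gamma^2)\gamma^2v\le\gamma^2\theta$. This proves~\eqref{eq:claim}.

\textbf{Passing to the next epoch.} Let $j>m$ and $g=g_j^\pm$. By~\eqref{eq:targets}, \eqref{eq:f} and~\eqref{eq:claim}, we have $\Delta_g(U_k)\ge R_{m+1}\ge c(g)$ for all $k\le N_e$. Together with~\eqref{eq:inv}, this gives $\Delta_g(Y_n)\ge c(g)$ for all $n\le N_e+1$. Consequently $q_{j,a}(U_k)=\gamma(R_j+v_j)/2\ge\gamma v_j$, and so $q_{j,a}(\Theta_{m+1})\ge\gamma v_j$. This is~\eqref{eq:inv} for $m+1$.

In the last epoch, \eqref{eq:f} and~\eqref{eq:claim} give
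\[
\nrm{\Theta_M-\Theta^\star}\ge\Delta_{g_{M-1}^-}(\Theta_M)\ge R_M .
\]

\textbf{The MDP for $M=1$.} Delete $o$ and the stop actions, and give each of $g_0^\pm$ a total of $A$ copies of the return action. These copies are deterministic and have equal entries under VRCQ. In general, let $\Delta_g$ denote the largest error among them. The result is a three-state MDP whose optimal Q-values are as above, so $\nrm{\Theta^\star}=1$. We still have $V_{\Theta_0}=0$. Hence~\eqref{eq:targets} holds with $\Delta_{g'}(Y_k)$ in place of the minimum. This can only increase the right-hand side, so the proof of~\eqref{eq:claim} is unchanged. \qed

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:sum}}
Write $\rho=\rho_\gamma$. We have $\Psi_\gamma(\gamma^i)=\gamma^i\rho(i)^3$ and $\rho(i)-\rho(i-1)=\gamma^{-i}$. Therefore
\[
\Psi_\gamma(\gamma^i)-\Psi_\gamma(\gamma^{i-1})\le\gamma^i\big(\rho(i)^3-\rho(i-1)^3\big)\le3\rho(i)^2 .
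\]
Summing over $i$ proves the lower bound. For $i\le I$ we have $\rho(i)\le\gamma^{I-i}\rho(I)$, so
\[
\sum_{i=1}^I\rho(i)^2\le\rho(I)^2\sum_{i=1}^I\gamma^{I-i}=\gamma^I\rho(I)^3=\Psi_\gamma(\gamma^I).
\]

\subsection{Proof of Lemma~\ref{lem:guess}}
Let $\E_0$ denote expectation when the $O_t$ are independent standard Gaussian vectors. The likelihood ratio for $k=p$ is
\[
\Lambda_p=\exp\sum_t\big(\alpha_tO_t(p)-\alpha_t^2/2\big).
\]
Because $\alpha_t$ is predictable, $\E_0\exp\sum_t(2\alpha_tO_t(p)-2\alpha_t^2)=1$. Hence $\E_0\Lambda_p^2\le e^{na^2}$. By the Cauchy--Schwarz inequality,
\[
\mathbb P(\hat k=k)=\frac1K\sum_p\E_0\big[\Lambda_p\one_{\{\hat k=p\}}\big]
\le\Big(\frac1K\sum_p\E_0\Lambda_p^2\Big)^{1/2}\Big(\frac1K\Big)^{1/2}\le\Big(\frac{e^{na^2}}K\Big)^{1/2}.
\]

\subsection{Proof of Lemma~\ref{lem:anti}}
By Markov's inequality, the indices $t\le2\ell$ carry at least half of the weight. There are at most $2\ell$ of them, so $\|w\|_2^2\ge1/(8\ell)$. The sum $S=\sum_tw_t\varepsilon_t$ satisfies $\E S^2=\|w\|_2^2$ and $\E S^4\le3\|w\|_2^4$. The Paley--Zygmund inequality gives $\mathbb P(S^2\ge\|w\|_2^2/2)\ge1/12$. The claim follows because $S$ is symmetric.

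\end{document}
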